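# A short proof that an individual normal mean-variance mixture chance constraint is convex under sign conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nguyen and Lisser stated conditions under which a linear chance constraint with a normal mean-variance mixture row has a convex feasible set. We prove their theorem in a few lines, from the triangle inequality and the concavity of the normal distribution function on $[0,\infty)$. With a positive definite scale matrix and a domain avoiding the origin, only their two sign conditions are needed, and the mixing variable may be unbounded. We also show that their extensions to independent rows and to a fixed Archimedean copula are false as printed. We prove both extensions when one coefficient in the hypotheses is corrected, and also when the scale matrices are proportional and the sign conditions hold.

*Keywords:* Chance constraints, Normal mean-variance mixtures, Quasi-concavity, Archimedean copulas

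## 1. Introduction

This paper concerns the feasible set $M$ of the problem

$$
\min\ d^Tx\quad\text{subject to}\quad \mathbb P\{v_i^Tx\le D_i,\ i=1,\dots,K\}\ge 1-\epsilon,\qquad x\in Q. \tag{1}
$$

Here $Q\subset\mathbb R^n$ is convex, $d\in\mathbb R^n$, $D_i\in\mathbb R$ and $\epsilon\in[0,1]$ are given, and the rows $v_i$ are random.

### 1.1. Survey of literature

For one Gaussian row, convexity of $M$ at levels $1-\epsilon\ge 1/2$ goes back to Kataoka [4] and to van de Panne and Popp [12]. Prékopa [9] and Prékopa, Yoda and Subasi [10] treated several Gaussian rows with proportional covariance matrices. Henrion and Strugarek [3] obtained convexity at high probability levels by composing a generalized concave function with a distribution function whose density decays fast enough. Cheng, Houda and Lisser [2] carried this method over to elliptical rows linked by a copula.

Nguyen and Lisser [7] applied it to normal mean-variance mixtures. Their main result, [7, Theorem 2.2], concerns one row, and their results on joint constraints are built on its proof. That proof computes a Hessian, splits it into three matrices, bounds the eigenvalues of each, and then invokes a lemma of [3].

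Nguyen, Lisser and Singh [8] later studied games with such constraints. Zhang and Lisser [13, Theorem 20] proved convexity at high probability levels under a boundedness assumption on the mixing, again by averaging concave conditional probabilities. Roy, Singh and Lisser [11] gave convex approximations for bounded mixing variables in Markov decision processes.

We prove a stronger form of [7, Theorem 2.2] with no Hessian, eigenvalue or generalized concavity (Theorem 2.1). The device is classical: the perspective map sends segments to segments, with changed weights [1, Section 2.3.3]. Lubin, Bienstock and Vielma [5] used a related perspective argument for two-sided Gaussian constraints. The observation made here is that the changed weights do not depend on the mixing variable, so one can take expectations.

The proof is contained in Section 2.2. Sections 2.3, 2.4 and 3 are supplements on the joint results [7, Theorems 2.3 and 2.4]. We do not treat [7, Theorem 2.6], where the copula varies with $x$.

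### 1.2. Why do these mixtures allow a short proof?

**Definition 1.1.** A random vector $v$ is a *normal mean-variance mixture* with parameters $(\mu,\Sigma,\gamma)$ if

$$v=\mu+W\gamma+\sqrt W\,AZ,$$

where $AA^T=\Sigma$, $Z$ is a standard normal vector, and $W>0$ is independent of $Z$.

Given $W=w$, the variable $v^Tx$ is normal with standard deviation $\sqrt w\sqrt{x^T\Sigma x}$. All these standard deviations are multiples of the same norm of $x$. A single triangle inequality therefore serves every component of the mixture.

## 2. Convexity of normal mean-variance mixture constraints

### 2.1. Preliminaries

As in [7], we assume throughout that $0\notin Q$ and that every scale matrix is positive definite. We write $\Phi$ and $\phi$ for the standard normal distribution function and density. Since $\phi$ decreases on $[0,\infty)$, $\Phi$ is concave there. For one row, with the index omitted, put

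$$\sigma(x)=\sqrt{x^T\Sigma x},\qquad p(x)=-\gamma^Tx,\qquad r(x)=D-\mu^Tx.$$

For comparison, we record the assumptions of [7, Theorem 2.2]. Let $\lambda$ be the least eigenvalue of $\Sigma$, let $z=\Sigma x$, and let $N(y)=\|y\|\|z\|-y^Tz\ge0$. By Lagrange's identity, the three coefficients defined in [7] equal

$$
\begin{aligned}
a&=\lambda p^2-4N(p\gamma),\\
b&=2\lambda pr-6\sigma^2\|\gamma\|\|\mu\|-4N(p\gamma+r\mu),\\
c&=\lambda r^2-4N(r\mu).
\end{aligned}
$$

That theorem asserts that $M$ is convex when $K=1$ and the following hold.

- **(H1)** $\Sigma$ is positive definite.
- **(H2)** $W\le t^+$ for a constant $t^+$.
- **(H3)** At each $x\in Q$, we have $c>0$, and either $b^2\le4ac$ or $1/t^+\ge(\sqrt{b^2-4ac}-b)/(2c)$.
- **(H4)** At each $x\in Q$, we have $p>0$, $r>0$ and $4pr>3\sigma^2$.

### 2.2. Individual chance constraints

Let $K=1$. For $w>0$ set

$$\ell_w(x)=r(x)+wp(x),\qquad f_w(x)=\frac{\ell_w(x)}{\sqrt w\,\sigma(x)}.$$

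Conditioning on $W$ gives

$$F(x):=\mathbb P\{v^Tx\le D\}=\mathbb E\,\Phi(f_W(x)). \tag{2}$$

**Theorem 2.1.** *Let $K=1$, let the row be a normal mean-variance mixture with $\Sigma$ positive definite, and let $0\notin Q$. Assume that*

$$-\gamma^Tx\ge0\quad\text{and}\quad D-\mu^Tx\ge0\qquad\text{for all }x\in Q. \tag{3}$$

*Then $M$ is convex for every $\epsilon\in[0,1]$ and every law of $W$.*

*Proof.* Let $x_0,x_1\in Q$, $t\in[0,1]$ and $x=(1-t)x_0+tx_1$. Define

$$S=(1-t)\sigma(x_0)+t\sigma(x_1),\qquad \tau=\frac{t\,\sigma(x_1)}{S}\in[0,1].$$

The triangle inequality gives $0<\sigma(x)\le S$. The function $\ell_w$ is affine, and by (3) it is nonnegative on $Q$. Hence, for every $w>0$,

$$f_w(x)\ \ge\ \frac{(1-t)\ell_w(x_0)+t\ell_w(x_1)}{\sqrt w\,S}\ =\ (1-\tau)f_w(x_0)+\tau f_w(x_1).$$

Since $\Phi$ is increasing and concave on $[0,\infty)$,

$$\Phi(f_w(x))\ \ge\ (1-\tau)\Phi(f_w(x_0))+\tau\,\Phi(f_w(x_1)).$$

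The weight $\tau$ does not depend on $w$, so (2) yields

$$F(x)\ \ge\ (1-\tau)F(x_0)+\tau F(x_1). \tag{4}$$

If $x_0,x_1\in M$, the right-hand side is at least $1-\epsilon$, and so $x\in M$. $\square$

**Remark.** Since (H4) implies (3), this proves [7, Theorem 2.2] in full. We did not use (H2), (H3) or the inequality $4pr>3\sigma^2$. In particular, generalized hyperbolic rows satisfying (3) are covered, although their mixing variable is unbounded.

**Remark.** One may also allow $\pi_0=\mathbb P\{W=0\}>0$. By (3), the constraint $v^Tx\le D$ holds on $Q$ whenever $W=0$. Thus either $F\equiv1$, or $F=\pi_0+(1-\pi_0)F_+$, where $F_+$ is given by (2) for the law of $W$ conditioned on $W>0$. Inequality (4) passes from $F_+$ to $F$, and so does concavity.

### 2.3. Independent joint chance constraints

For several rows we need (4) with a weight common to all of them. This is automatic when the scale matrices are proportional. For general scale matrices, (H1)–(H4) do not suffice, as Section 3 shows. The trouble comes from the expansion

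$$(r+wp)(\mu+w\gamma)=r\mu+w(p\mu+r\gamma)+w^2p\gamma. \tag{5}$$

In [7] the middle coefficient appears as $p\gamma+r\mu$. We write **(H3′)** for (H3) with $b$ replaced by

$$\tilde b=2\lambda pr-6\sigma^2\|\gamma\|\|\mu\|-4N(p\mu+r\gamma).$$

The next lemma is a corrected and shortened form of the argument of [7], which follows [3].

**Lemma 2.2.** *Under (H1), (H2), (H3′) and (H4), the function $F$ is concave on $Q$.*

*Proof.* Fix $w\in(0,t^+]$. We prove that (i) $f_w^{-2}$ is convex on $Q$, and (ii) $\Phi\circ f_w$ is concave on $Q$. The lemma then follows from (2).

*Proof of (i).* Fix $x\in Q$, and put $m=\mu+w\gamma$ and $\ell=\ell_w(x)>0$. By (H3′), $cs^2+\tilde bs+a\ge0$ for all $s\ge1/t^+$, and in particular for $s=1/w$. The function $N$ is subadditive and positively homogeneous, so (5) gives

$$0\le aw^2+\tilde bw+c\le\lambda\ell^2-4\ell N(m).$$

Let $y$ be a unit vector. The vector $m-2(m^Ty)y$ has length $\|m\|$, so its scalar product with $z$ is at most $\|m\|\|z\|$. Equivalently, $2(m^Ty)(z^Ty)\ge-N(m)$. The second derivative of $h=\sigma^2/\ell_w^2$ at $x$ in the direction $y$ therefore satisfies

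$$\tfrac12\ell^4h''=\ell^2y^T\Sigma y+4\ell(m^Ty)(z^Ty)+3\sigma^2(m^Ty)^2\ge\lambda\ell^2-2\ell N(m)\ge0.$$

Thus $f_w^{-2}=wh$ is convex on $Q$.

*Proof of (ii).* By (H4), $f_w>0$ and $f_w^2\ge4pr/\sigma^2>3$. The function $G(s)=\Phi(s^{-1/2})$ is decreasing. It is concave on $(0,1/3)$, because

$$G''(s)=\tfrac14s^{-7/2}(3s-1)\phi(s^{-1/2}).$$

By (i), $\Phi\circ f_w=G\circ f_w^{-2}$ is concave. $\square$

Now let each $v_i$ be a normal mean-variance mixture with parameters $(\mu_i,\Sigma_i,\gamma_i)$ and mixing variable $W_i$. Put $F_i(x)=\mathbb P\{v_i^Tx\le D_i\}$. We consider two alternative assumptions.

- **(A)** Every row satisfies (3), and the $\Sigma_i$ are positive multiples of one positive definite matrix.
- **(B)** Every row satisfies (H1), (H2), (H3′) and (H4).

The numerical instances in [7, Sections 3.1–3.3] all satisfy (A).

**Theorem 2.3.** *If the rows are independent and (A) or (B) holds, then $M$ is convex for every $\epsilon\in[0,1]$.*

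*Proof.* Let $x_0,x_1\in Q$, $t\in[0,1]$ and $x=(1-t)x_0+tx_1$. There is a single $\tau\in[0,1]$ such that

$$F_i(x)\ge(1-\tau)F_i(x_0)+\tau F_i(x_1),\qquad i=1,\dots,K. \tag{6}$$

Under (A) this is (4), since multiplying $\sigma$ by a constant leaves $\tau$ unchanged. Under (B) it holds with $\tau=t$, by Lemma 2.2. In both cases $F_i\ge1/2$ on $Q$. The weighted arithmetic-geometric mean inequality now gives

$$\prod_iF_i(x)\ge\Big(\prod_iF_i(x_0)\Big)^{1-\tau}\Big(\prod_iF_i(x_1)\Big)^{\tau}.$$

The right-hand side is at least $1-\epsilon$ when $x_0,x_1\in M$. $\square$

### 2.4. Dependent joint chance constraints with a fixed copula

For dependent rows, [7, equation (10)] replaces each $W_i$ by a constant $w_i$. The constraint studied in [7, Theorem 2.4] is then the case $W_i\equiv w_i$ of

$$C(F_1(x),\dots,F_K(x))\ge\theta, \tag{7}$$

where $K\ge2$ and $C$ is an Archimedean copula that does not depend on $x$. The generator $\psi:[0,1]\to[0,\infty]$ of such a copula is strictly decreasing and convex [6, Theorem 4.1.4]. For $\theta\in(0,1]$, the inequality $C(u)\ge\theta$ is equivalent to $\sum_i\psi(u_i)\le\psi(\theta)$.

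**Theorem 2.4.** *Let $C$ be an Archimedean copula that does not depend on $x$. If (A) or (B) holds, then the set of $x\in Q$ satisfying (7) is convex for every $\theta\in[0,1]$.*

*Proof.* For $\theta=0$ the set is $Q$. Let $\theta>0$, let $x_0,x_1\in Q$ satisfy (7), and let $x$ lie on the segment between them. The proof of (6) did not use independence. Since $\psi$ is decreasing and convex, (6) implies

$$\sum_i\psi(F_i(x))\le(1-\tau)\sum_i\psi(F_i(x_0))+\tau\sum_i\psi(F_i(x_1))\le\psi(\theta).\qquad\square$$

## 3. A counterexample for joint constraints

The following example shows that [7, Theorems 2.3 and 2.4] do need a correction.

**Proposition 3.1.** *There is an instance of (1) with $n=K=2$, $Q$ a closed segment, independent rows, $W_1=W_2\equiv1$ and $1-\epsilon>\Phi(\sqrt3)$, in which both rows satisfy (H1)–(H4) and $M$ is not convex.*

*Proof.* Take $t^+=1$, $\mu_1=\mu_2=0$, $D_1=D_2=40$, and

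$$
\Sigma_1=I,\quad \gamma_1=-\begin{pmatrix}0.02\\4002\end{pmatrix},\qquad
\Sigma_2=\begin{pmatrix}1&-100\\-100&10001\end{pmatrix},\quad \gamma_2=-\begin{pmatrix}0.02\\2\end{pmatrix}.
$$

Let $x(t)=(1+100.075\,t,\ t)^T$ and $Q=\{x(t):|t|\le\eta\}$. All decimals below are exact. We check that for small $\eta>0$, (i) the assumptions hold, and (ii) $M$ is not convex for a suitable $\epsilon$.

*Proof of (i).* Conditions (H1) and (H2) are clear. At $x(0)$ both rows have $\sigma=1$, $p=0.02$ and $r=40$, so $4pr=3.2>3\sigma^2$. Moreover,

$$c=1600\lambda,\qquad a=0.0004\lambda-0.08N(\gamma),\qquad a+b+c=40.02^2\lambda-0.16N(\gamma).$$

For the first row, $\lambda=1$ and $4002<N(\gamma_1)<4003$. For the second, $z=(1,-100)^T$ gives $N(\gamma_2)=(10001-9999)/50=0.04$. Also $1/10002\le\lambda\le1$, since $\Sigma_2$ has determinant $1$ and trace $10002$.

In both cases $c>0$, $a<0$ and $a+b+c>0$. These strict inequalities, and those of (H4), persist on $Q$ for small $\eta$. They place the larger root of $cs^2+bs+a$ in $(0,1)$, which gives (H3).

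*Proof of (ii).* We have $F_i(x(t))=\Phi(g_i(t))$, where

$$g_i(t)=\frac{40.02+\beta_it}{\sqrt{(1+\kappa_it)^2+t^2}},$$

with $(\beta_1,\kappa_1)=(4004.0015,\ 100.075)$ and $(\beta_2,\kappa_2)=(4.0015,\ 0.075)$. At $t=0$ the denominator has value $1$, first derivative $\kappa_i$ and second derivative $1$. Hence, at $t=0$,

$$g_i'=\beta_i-40.02\,\kappa_i,\qquad g_i''=-2\kappa_ig_i'-40.02.$$

This gives $g_1'=-1$, $g_2'=1$, $g_1''=160.13$ and $g_2''=-40.17$.

Let $P(t)=\Phi(g_1(t))\Phi(g_2(t))$ be the joint probability. Then $P'(0)=0$ and, with $\Phi$ and $\phi$ evaluated at $40.02$,

$$P''(0)=\phi\,\Phi\cdot(g_1''+g_2''-80.04)-2\phi^2=\phi\cdot(39.92\,\Phi-2\phi)>0.$$

So $P(\pm\eta)>P(0)$ for small $\eta$. Choose $1-\epsilon=\min\{P(\eta),P(-\eta)\}$, which exceeds $\Phi(40.02)^2>\Phi(\sqrt3)$. Then $M$ contains both endpoints of $Q$ but not its midpoint. $\square$

Independence is the Archimedean copula with $\psi=-\log$, so the example applies to both joint theorems.

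**Remark.** For the first row alone, $(\Phi\circ g_1)''(0)=(160.13-40.02)\,\phi(40.02)>0$. Thus (H1)–(H4) do not imply that $F$ is concave, which is step (iii) in the proof of [7, Theorem 2.2]. That theorem is nevertheless true as printed, by Theorem 2.1, because convexity of $M$ requires only the weaker inequality (4).

## 4. Conclusion

Under the sign conditions (3), the convexity of an individual normal mean-variance mixture constraint follows from one reweighted concavity inequality. This proves the main theorem of [7] without its boundedness, eigenvalue and threshold conditions. The same inequality handles independent rows and the fixed-copula constraint (7) when the scale matrices are proportional. For general scale matrices, the corresponding two statements of [7] fail as printed and hold once (H3) is replaced by (H3′). We make no claim about copulas that depend on the decision vector.
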